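\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SX}{\mathscr{X}}
\newcommand{\SB}{\mathscr{B}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\MR}{\mathsf{MR}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sd}{\mathbin{\triangle}}
\newenvironment{pf}[1][Proof]{\par\noindent{\em #1.}\ }{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}

\title{Almost nested designs with near-optimal mesh-ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mesh-ratio of a finite set of points in a compact domain compares its fill
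distance with its separation radius. For nested designs, the best asymptotic
bound on the mesh-ratio is known to be $2$. We ask what replaces $2$ when a
bounded number of points may be moved each time a point is added. For the
square, the answer is $1/\sin(2\pi/7)=1.2790\ldots$ It is possible to stay below
this value, but only by moving at least a constant times $n^{1/4}$ points at
infinitely many steps $n$. For a cube of any dimension, with any strictly convex
norm, the answer is strictly smaller than $2$.

\medskip
\noindent AMS subject classifications: Primary 65D17, 52C15; secondary 05B30, 52C17
\end{abstract}

\section{Introduction}

Throughout, $\SX\subset\RR^d$ is a compact set with non-empty interior, and
$\SB(x,r)$ is the closed ball with center $x$ and radius $r$ for a norm
$\|\cdot\|$, which is Euclidean unless stated otherwise. We write $\#$ for
cardinality and $\sd$ for symmetric difference. A \emph{design} is a finite
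subset of $\SX$. Its \emph{fill distance}, \emph{separation radius} and
\emph{mesh-ratio} are
\[
h(\Yb)=\max_{x\in\SX}\dist(x,\Yb),\qquad
q(\Yb)=\frac12\min_{y\neq y'\in\Yb}\|y-y'\|,\qquad
\MR(\Yb)=\frac{h(\Yb)}{q(\Yb)}\,.
\]

Let $\Xb_1,\Xb_2,\ldots$ be designs with $\#\Xb_n=n$. Pronzato and Zhigljavsky
\cite{PZ} proved that $\limsup_n\MR(\Xb_n)\geq2$ whenever the designs are
nested, and that greedy packing attains this bound. The upper bound $2$ in the
square appears in \cite{TAKD}, where the mesh-ratio is called the gap ratio;
exact implementations on polytopal domains are given in \cite{YG}. A single
design can be much better. In the square its mesh-ratio is at least
$2/\sqrt3-O(n^{-1/2})$ \cite[Lemma~6]{BDGGP}, where $2/\sqrt3=1.1547\ldots$ is
the value for the hexagonal lattice.

Nesting guarantees that no observation is ever thrown away. It is natural to ask
how much is gained by throwing away a few. Put
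\[
k_n=\#(\Xb_n\setminus\Xb_{n+1}),
\]
so that step $n$ moves $k_n$ points and adds one. (In online optimization such a
quantity is called recourse; see \cite{LV} for the analogous notion in
clustering.) We call the sequence \emph{almost nested} if $k_n$ is bounded, and
define
\[
\rho_k(\SX)=\inf\Bigl\{\limsup_{n\to\infty}\MR(\Xb_n):\ k_n\leq k\text{ for all }n\Bigr\},
\qquad \rho_\infty(\SX)=\inf_{k\geq0}\rho_k(\SX).
\]
The result of \cite{PZ} reads $\rho_0(\SX)=2$. One might guess that
$\rho_\infty$ is either $2$ or the value obtained without any constraint on
$k_n$. In the square it is neither: it equals
\[
\rho^*=\frac{1}{\sin(2\pi/7)}=1.27904\ldots
\]

\begin{theorem}\label{th:lower}
Let $\SX\subset\RR^2$. If $\MR(\Xb_n)<\rho^*$ for all large $n$, then
\[
\limsup_{n\to\infty}\ n^{-1/4}\,k_n>0 .
\]
In particular, $\rho_\infty(\SX)\geq\rho^*$.
\end{theorem}

\begin{theorem}\label{th:square}
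For every $\epsilon>0$ there is an almost nested sequence of designs in
$[0,1]^2$ with $\MR(\Xb_n)\leq\rho^*+\epsilon$ for all large $n$. Hence
$\rho_\infty([0,1]^2)=\rho^*$.
\end{theorem}

\begin{theorem}\label{th:cube}
For every $d\geq1$ and every strictly convex norm, $\rho_\infty([0,1]^d)<2$.
\end{theorem}

The number $7$ enters as follows. Below $\rho^*$, a Delaunay triangulation has
no vertex of degree $7$ away from the boundary, and a local modification then
cannot change the number of points. The combinatorial part of this statement is
known, in dual form, from mathematical chemistry: the boundary of a patch of
hexagons with at most one pentagon determines its number of faces
\cite{GHZ,BGJ}. This fails with two pentagons (see \cite{BGJ}), a case that we
exclude by a metric argument. At $\rho^*$, a regular heptagon with its center
becomes admissible, and it extends to a dislocated hexagonal lattice at no
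further cost. Moving dislocations then insert rows of points by local changes,
which is the mechanism known as climb in crystals \cite{HL}.

Our values of $k$ are large, and we have not tried to reduce them. We do not
know whether $\rho_k([0,1]^2)=\rho^*$ for some finite $k$, nor whether the
exponent $1/4$ is optimal.

Section~\ref{sec:lower} contains the proof of Theorem~\ref{th:lower}.
Section~\ref{sec:switch} shows how to obtain designs of every size from designs
whose sizes have bounded jumps. The dislocation is built in
Section~\ref{sec:disl}, and Theorems~\ref{th:square} and~\ref{th:cube} are
proved in Sections~\ref{sec:square} and~\ref{sec:cube}. In
Section~\ref{sec:static} we give, for every $n$, an $n$-point design in the
square with mesh-ratio at most $\sqrt{8/5}+o(1)$. As
$\sqrt{8/5}=1.2649\ldots<\rho^*$, the threshold $\rho^*$ is really caused by the
constraint on $k_n$.

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

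We need three lemmas. In all of them $\Yb$ is a design in $\SX\subset\RR^2$ with
$\MR(\Yb)<\rho^*$. The first rests on the usual relation between the mesh-ratio
and Delaunay angles; see, e.g., \cite[Sect.~2.1]{BDGGP}.

\begin{lemma}\label{L:del}
If $\SB(x,2h(\Yb))\subset\SX$, then $x$ is interior to the convex hull of $\Yb$.
Every Delaunay cell containing $x$ is a triangle with circumradius at most
$h(\Yb)$, angles in $(2\pi/7,3\pi/7)$ and sides in $[2q(\Yb),\frac52q(\Yb)]$.
If moreover $x\in\Yb$, then $x$ has degree $5$ or $6$.
\end{lemma}

\begin{pf}
Write $h=h(\Yb)$, $q=q(\Yb)$. An open disc that misses $\Yb$ and has $x$ in its
closure has radius at most $h$: otherwise, shrinking it towards $x$ would give
an empty disc with radius in $(h,2h]$, whose center is in $\SX$. This proves the
first assertion and the bound on the circumradius.

Consecutive vertices of the cell cut off arcs of angle at least
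$2\arcsin(q/h)>4\pi/7$ on its circumcircle. Hence there are three vertices, and
the angles exceed $2\pi/7$. They are therefore smaller than $3\pi/7$, and the
sides are at most $2h\sin(3\pi/7)<4q\cos(2\pi/7)<\frac52q$. Finally, the angles
around a vertex add up to $2\pi$.
\end{pf}

In the region where Lemma~\ref{L:del} applies, we identify each Delaunay
triangle affinely with an equilateral triangle of side $1$. This defines the
\emph{equilateral metric}. It is flat except at the vertices of degree $5$,
where the total angle is $5\pi/3$.

\begin{lemma}\label{L:five}
If $x\neq x'$ belong to $\Yb$ and $\SB(x,200\|x-x'\|)\subset\SX$, then $x$ and
$x'$ do not both have degree $5$.
\end{lemma}

\begin{pf}
Rescale so that $2q(\Yb)=1$; then $h(\Yb)<1$, and Lemma~\ref{L:del} applies in
$\SB(x,198\|x-x'\|)$. Let $M$ be the linear part of the map from the unit
equilateral triangle onto a Delaunay triangle with sides $s_1,s_2,s_3$. If a
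unit vector $e$ makes angles $\theta_j$ with the sides of the equilateral
triangle, then
\[
\|Me\|^2=\sum_{j=1}^3\frac{1+2\cos2\theta_j}{3}\,s_j^2 .
\]
The weights add up to $1$, at most one is negative, and none is below $-1/3$.
Since $s_j^2\in[1,25/16]$, the singular values of $M$ lie between
$\ell=\sqrt{13}/4$ and $L=\sqrt{28}/4$.

Suppose that $x$ and $x'$ have degree $5$. Let $D\leq\|x-x'\|/\ell$ be their
equilateral distance, put $T=100D$, and let $\mathcal A$ be the equilateral area
of the equilateral ball with center $x$ and radius $T$. Everything below takes
place within equilateral distance $102D$ of $x$, hence inside
$\SB(x,150\|x-x'\|)$.

Along a Euclidean ray from $x$ with direction $e$, let $g(s)$ be the equilateral
length of the initial segment of Euclidean length $s$. Then $s\geq\ell g(s)$
and, almost everywhere, $g'=\|M^{-1}e\|\leq L/|\det M|$. Integrating the area
density $1/|\det M|$ in polar coordinates gives
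\begin{equation}\label{eq:area}
\mathcal A\geq\int_0^{2\pi}\!\!\int_{\{g\leq T\}}\frac{g'(s)}{L}\,\ell g(s)\,ds\,d\theta
=\pi\sqrt{13/28}\;T^2 .
\end{equation}

For an upper bound we merge the two cone points, following Alexandrov \cite{Al}.
A shortest path cannot pass through a point of total angle less than $2\pi$, so
it is a straight segment. Slit the surface along a shortest path from $x$ to
$x'$. Take two isosceles triangles with base $D$ and base angles $\pi/6$, glue
them together along their legs, and glue their bases to the two sides of the
slit. Now $x$ and $x'$ are flat, the common apex $o$ has total angle $4\pi/3$,
and no total angle exceeds $2\pi$.

Shortest paths from $o$ are straight, so the ball with center $o$ and radius
$T+D$ is, up to a null set, a locally isometric image of a subset of a sector
with angle $4\pi/3$ and radius $T+D$. This ball contains the original one,
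because every point of the slit is within distance $D$ of $o$. Thus
$\mathcal A\leq\frac{2\pi}3(1.01\,T)^2$. This contradicts \eqref{eq:area}, since
$\frac23(1.01)^2<0.681<\sqrt{13/28}$.
\end{pf}

The last part of the next proof recovers the counting result of \cite{GHZ,BGJ}
mentioned in the introduction; we include the argument for completeness.

\begin{lemma}\label{L:count}
Let $\Yb'$ be another design with $\MR(\Yb')<\rho^*$, and let
$h=\max\{h(\Yb),h(\Yb')\}$. Suppose that $\Yb$ and $\Yb'$ coincide in the
annulus $r<\|x-z\|\leq r+7h$, where $r\geq0$, and that
$\SB(z,401(r+7h))\subset\SX$. Then they have the same number of points in
$\SB(z,r)$.
\end{lemma}

\begin{pf}
The Delaunay triangles of $\Yb$ that meet the interior of $\SB(z,r+3h)$ are
connected through common sides. Their edges thus form a $2$-connected plane
graph, whose outer boundary is a simple cycle $\Gamma$. This cycle surrounds
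$\SB(z,r)$ and lies in $r+3h\leq\|x-z\|\leq r+5h$. The closed circumdisc of any
triangle with a vertex on $\Gamma$ lies in the annulus of the statement, so
these triangles are the same for $\Yb$ and $\Yb'$.

Hence both designs triangulate the polygon bounded by $\Gamma$, with the same
number $t_v$ of triangles at each vertex $v$ of $\Gamma$. By Euler's formula,
both have $p=6-\sum_v(3-t_v)$ interior vertices of degree $5$, and $p\leq1$ by
Lemma~\ref{L:five}. Again by Euler's formula, it suffices to show that the
number of triangles, or equivalently the equilateral area of the polygon, is
determined by the $t_v$.

Starting from a fixed vertex $v_0$, follow $\Gamma$ counterclockwise, and draw in
$\CC$ a path $\gamma$ with unit steps that turns by $(3-t_v)\pi/3$ at $v$. If
$p=0$, the polygon is flat and simply connected. It therefore has a locally
isometric map to $\CC$ taking $\Gamma$ to $\gamma$, and by Stokes' formula its
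area is
\begin{equation}\label{eq:stokes}
\frac12\int_\gamma\im\bigl(\overline{(w-c)}\,dw\bigr)
\end{equation}
for any $c\in\CC$. If $p=1$, first slit the polygon along an arc from $v_0$ to
the vertex of degree $5$, and let $c$ be the image of that vertex. The images of
the two sides of the slit differ by the rotation through $5\pi/3$ about $c$.
This rotation preserves the integrand, so their contributions cancel and the
area is again \eqref{eq:stokes}. The rotation also takes the first point of
$\gamma$ to the last, so $c$ is determined by $\gamma$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:lower}]
Choose a disc $\SB(x_0,2\delta)\subset\SX$ and put
\[
f(x)=\max\{0,\delta-\|x-x_0\|\},\qquad F_n=\sum_{x\in\Xb_n}f(x).
\]
Comparison of areas gives $q(\Xb_n)=O(n^{-1/2})$, and hence
$h(\Xb_n)=O(n^{-1/2})$. For large $n$, the discs of radius $h(\Xb_n)$ centered
in $\Xb_n\cap\SB(x_0,\delta/2)$ cover $\SB(x_0,\delta/4)$. Therefore
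$F_n\geq cn$ for some $c>0$.

Fix a large $n$, and let $h=\max\{h(\Xb_n),h(\Xb_{n+1})\}$ and $m=2k_n+1$. Cover
the $m$ points of $\Xb_n\sd\Xb_{n+1}$ by $m$ discs of radius $0$. As long as two
discs, with radii $r$ and $r'$, are within distance $14h$ of each other, replace
them by one disc of radius $r+r'+7h$ containing both. We end with discs of radii
at most $7h(m-1)$ whose mutual distances exceed $14h$.

If $402\cdot7hm\leq\delta$, Lemma~\ref{L:count} applies to each disc that meets
the support of $f$. In such a disc the deleted points can be paired with the
inserted ones. There are at most $m/2$ pairs in all, each of diameter at most
$14hm$, so $|F_{n+1}-F_n|\leq7hm^2$. If $402\cdot7hm>\delta$, then
$|F_{n+1}-F_n|\leq\delta m\leq2814\,hm^2$. Summation gives, for large $N$,
\[
cN\leq F_N\leq O(1)+C\sum_{n<N}(2k_n+1)^2\,n^{-1/2}.
\]
If $k_n=o(n^{1/4})$, the right-hand side is $o(N)$, a contradiction.
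\end{pf}

\section{Construction of sequences of almost nested designs}

\subsection{Adjusting the number of points}\label{sec:switch}

A \emph{switch} for a design $\Yb$ is a finite set $D\subset\SX$ with
$\#(\Yb\sd D)=\#\Yb+1$. To \emph{apply} it is to replace $\Yb$ by $\Yb\sd D$.

\begin{lemma}\label{L:switch}
For $t=1,2,\ldots$, let $\Yb_t$ be a design and $\mathcal D_t$ a family of
disjoint switches for $\Yb_t$, each with at most $M$ points. Assume that
applying any subfamily of $\mathcal D_t$ gives a design with mesh-ratio at most
$\rho$, that
\[
\#(\Yb_t\sd\Yb_{t+1})\leq M,\qquad \#(\mathcal D_t\sd\mathcal D_{t+1})\leq M,\qquad
\#\mathcal D_t\geq\#\Yb_t/M
\]
for large $t$, and that $\#\Yb_t/\nu_t\to1$ for some numbers $\nu_t$ with
$1\leq\nu_{t+1}-\nu_t\leq M$. Then there is an almost nested sequence with
$\MR(\Xb_n)\leq\rho$ for all large $n$.
\end{lemma}

\begin{pf}
Let $t(n)$ be the last $t$ with $(1+\frac1{2M})\nu_t\leq n$, and let
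$e_n=n-\#\Yb_{t(n)}$. Then $t(n+1)-t(n)\in\{0,1\}$, so
$|e_{n+1}-e_n|\leq M+1$. Also $e_n\sim\#\Yb_{t(n)}/(2M)$, so
$0\leq e_n\leq\#\mathcal D_{t(n)}$ for large $n$.

Obtain $\Xb_n$ by applying $e_n$ switches to $\Yb_{t(n)}$. When passing to
$n+1$, at most $M$ of the chosen switches cease to be available, and we reach
the number $e_{n+1}$ by adding or dropping at most $2M+1$ others. Hence
$\#(\Xb_n\sd\Xb_{n+1})\leq M+M(3M+1)$. The finitely many remaining designs may
be chosen arbitrarily.
\end{pf}

\subsection{A dislocation with a heptagonal core}\label{sec:disl}

Identify $\RR^2$ with $\CC$, and let $\Lambda=\ZZ+\ZZ e^{i\pi/3}$. The lines
$\im y=j\sqrt3/2$, $j\in\ZZ$, will be called \emph{rows}. Put $R=\rho^*/2$, fix
$\epsilon\in(0,1/10)$, and call a subset of $\CC$ \emph{good} if its mutual
distances are at least $1-\epsilon$ and every point of $\CC$ is within
$R+\epsilon$ of it.

With $z_0=i\sqrt3/4$ and $\Arg$ the principal argument, consider the dislocated
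lattice
\[
V=\Bigl\{y\neq z_0:\ y-\frac1{2\pi}\Arg(y-z_0)\in\Lambda\Bigr\}.
\]
Along any row, the derivative of $\Arg(y-z_0)/(2\pi)$ is at most
$2/(\pi\sqrt3)<1$ in absolute value. So $y\mapsto y-\Arg(y-z_0)/(2\pi)$ is an
increasing bijection of each row, and it maps $V$ bijectively onto $\Lambda$.

\begin{lemma}\label{L:disl}
The set $V$ can be made good by moving finitely many of its points.
\end{lemma}

\begin{pf}
Let $\varphi\in[2\pi/7,\pi/3]$ and $s=1/(2\sin(\varphi/2))$. A
\emph{$\varphi$-triangle} is a triangle with sides $(1,s,s)$ or
$(1,1,2\cos\varphi)$. In both cases the shortest side is $1$, the angles lie in
$[2\pi/7,3\pi/7]$, and the circumradius is $1/(2\sin\varphi)\leq R$.

\smallskip
\emph{Step 1: an exact triangulation.} Put $\xi=e^{i\varphi}$ and
$\alpha_j=-is\,e^{i(j-1/2)\varphi}$, so that $\alpha_{j+1}-\alpha_j=\xi^j$.
Write $z^*=-\bar z$ for reflection in the imaginary axis, and define
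\[
\begin{array}{ll}
S_0=\RR_+\alpha_1^*+\RR_+\alpha_1, & S_3=\alpha_3+\RR_+\alpha_2+\RR_+\xi,\\
S_1=\RR_+\alpha_1+\RR_+\alpha_2,   & S_4=\alpha_3+\RR_+\xi+[0,1]\,\xi^3,\\
S_2=\RR_+\alpha_2+[0,1]\,\alpha_3,\quad & S_5=\alpha_4+\RR_+\xi+\RR_+\xi^* .
\end{array}
\]
Divide each $S_j$ into translates of the parallelogram spanned by its two
generating vectors, and cut these along their shorter diagonals. In
$S_0,S_1,S_2$ the generators have length $s$ and make the angle $\varphi$. In
$S_3$ they have lengths $s$ and $1$ and make the angle $(\pi-\varphi)/2$. In
$S_4$ and $S_5$ they have length $1$ and make the angles $2\varphi$ and
$\pi-2\varphi$. All the resulting triangles are therefore $\varphi$-triangles,
and so is the triangle $\Delta$ with vertices $0,\alpha_3,\alpha_4$.

For $\varphi=2\pi/7$ we have $\alpha_4=is$. In this case
$S_1,\ldots,S_4$, $\Delta$ and the right halves of $S_0$ and $S_5$ tile the right
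half-plane, and the subdivisions agree along common sides. Adding the mirror
images, we obtain a triangulation $K$ of $\CC$. The vertex $0$ has degree $7$,
the vertex $\alpha_4$ has degree $5$, and all other vertices have degree $6$.

\smallskip
\emph{Step 2: varying $\varphi$.} Let $\mu(\varphi)=\re\alpha_4$; thus
$\mu(2\pi/7)=0$ and $\mu(\pi/3)=-1/2$. For a vertex $x$ of $K$ in some $S_j$,
let $P_\varphi(x)$ be the point with the same integer coordinates in the region
$S_j$ built with the parameter $\varphi$. For the other vertices, set
\[
P_\varphi(x)=P_\varphi(x^*)^*\ \text{ on }S_1^*,\qquad
P_\varphi(x)=P_\varphi(x^*)^*+2\mu(\varphi)\ \text{ on }S_3^*\cup S_4^* .
\]
These definitions agree on overlaps. They cover all vertices, since each vertex
of the half-strip $S_2^*$ is either a lower one, in $S_1^*$, or an upper one, in
$S_3^*$.

Every triangle outside $S_2^*\cup\Delta^*$ is mapped by $P_\varphi$ to a
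$\varphi$-triangle with the same orientation. The same holds in $S_2^*$ once
$2\mu(\varphi)$ is subtracted from the images of the upper vertices. Moreover,
$P_{2\pi/7}$ is the identity and $|\partial_\varphi P_\varphi(x)|=O(1+|x|)$.

For $\varphi=\pi/3$ we have $\alpha_2=1$, $\alpha_3=\xi=e^{i\pi/3}$ and
$\xi^3=-1$. So $P_{\pi/3}$ maps the vertices in $S_1^*\cup S_0\cup S_1$
bijectively onto $\Lambda\cap\{\im y\leq0\}$, and the other vertices bijectively
onto $\Lambda\cap\{\im y>0\}$. Let $y(x)$ be the point of $V$ corresponding to
$P_{\pi/3}(x)$, that is,
\[
y(x)=P_{\pi/3}(x)+\tau(x),\qquad \tau(x)=\frac1{2\pi}\Arg(y(x)-z_0).
\]
For large $|x|$, the modulus $|y(x)|$ is of order $|x|$. Only triangles in
$S_2^*\cup\Delta^*$ straddle the cut of $\Arg(y-z_0)$. Hence $\tau$ varies by
$O(1/|x|)$ on a distant triangle outside $S_2^*$. In $S_2^*$ it equals
$1/2+O(1/|x|)$ at upper vertices and $-1/2+O(1/|x|)$ at lower ones. It follows
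that
\[
p_\varphi(x)=P_\varphi(x)-2\mu(\varphi)\,\tau(x)
\]
maps \emph{every} distant triangle to within $O(1/|x|)$ of a $\varphi$-triangle
with the same orientation, uniformly in $\varphi$. Note that $p_{2\pi/7}(x)=x$
and $p_{\pi/3}(x)=y(x)$.

\smallskip
\emph{Step 3: interpolation.} For a large $r$, let $\varphi(x)$ equal $2\pi/7$
for $|x|\leq r$, equal $\pi/3$ for $|x|\geq r^2$, and be affine in $\log|x|$ in
between. Put $p(x)=p_{\varphi(x)}(x)$. Triangles inside $\SB(0,r)$ are
unchanged. On any other triangle $\varphi(x)$ varies by $O(1/(|x|\log r))$, so
the image is within $O(1/\log r)$ of a $\varphi$-triangle with the same
orientation.

For large $r$, all image triangles are thus acute, with sides at least
$1-\epsilon$ and circumradii at most $R+\epsilon$. At a vertex their angles add
up to a positive multiple of $2\pi$ smaller than $7\pi/2$, hence to $2\pi$. The
piecewise affine extension of $p$ is therefore a proper local homeomorphism of
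$\CC$, and so a homeomorphism. The image of $K$ is an acute triangulation, hence
a Delaunay triangulation, in which nearest neighbors are adjacent. Each point of
a triangle is within the circumradius of one of its vertices. The vertex set is
therefore good, and $p(x)=y(x)$ for all but finitely many $x$.
\end{pf}

\subsection{Almost nested designs in the square}\label{sec:square}

For positive integers $a,b$, let $Q=[0,a]\times[0,\sqrt3\,b]$. An
\emph{$(a,b)$-tile} is a finite subset of $Q$ such that:
\begin{itemize}
\item its mutual distances are at least $1-\epsilon$, and its fill distance in
$Q$ is at most $R+\epsilon$;
\item its points outside $\partial Q$ are at distance at least $(1-\epsilon)/2$
from $\partial Q$;
\item it contains the corners and divides each side into equal parts.
\end{itemize}
The number of parts is the \emph{label} of the side. Reflections in the sides of
$Q$ generate a group of symmetries of $\Lambda$ with fundamental domain $Q$. If
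a good set is invariant under this group, its intersection with $Q$ has the
first two properties: fold the plane onto $Q$ to bound the fill distance, and
compare each point with its mirror images. In particular $\Lambda\cap Q$ is a
tile, which we call \emph{perfect}. Its horizontal sides have label $a$ and its
vertical sides have label $b$.

\begin{lemma}\label{L:tiles}
If $a$ is large enough and $|a-\sqrt3\,b|\leq10$, there are $(a,b)$-tiles of
each of the following kinds:
\begin{enumerate}
\item[(i)] the top side has label $a+1$, and the other labels are those of the
perfect tile;
\item[(ii)] the right side has label $b+1$, and the other labels are those of
the perfect tile;
\item[(iii)] all labels are those of the perfect tile, and there is exactly one
more point.
\end{enumerate}
\end{lemma}

\begin{pf}
For a function $u$ with values in $\CC/\Lambda$, let
$Z(u)=\{y: y-u(y)\in\Lambda\}$. Define $u_0$ on $\partial Q$ by
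$u_0(y)=-\re y/a$ on the top side in case (i), by $u_0(y)=-i\im y/b$ on the
right side in case (ii), and by $u_0=0$ everywhere else. Then $u_0$ is continuous
modulo $\Lambda$, and $Z(u_0)$ is the required subdivision of $\partial Q$. In
the three cases, the increment of a lift of $u_0$ counterclockwise around
$\partial Q$ is
\[
1,\qquad -i\sqrt3=e^{-i\pi/3}+e^{-2i\pi/3},\qquad 0=1+(-1).
\]
Denote the one or two summands by $\omega_j$.

For $\lambda_j\in\Lambda$, the congruent copy $\lambda_j+\omega_jV$ of $V$ equals
$Z(w_j)$, where
\[
w_j(y)=\frac{\omega_j}{2\pi}\Arg\frac{y-z_j}{\omega_j}\pmod\Lambda,\qquad
z_j=\lambda_j+\omega_jz_0 .
\]
The function $w_j$ is smooth away from $z_j$, with gradient $O(1/|y-z_j|)$ and
increment $\omega_j$ around $z_j$. Choose $z_j$ within distance $2$ of
$ja/3+i\sqrt3\,b/2$. In case (iii), take $z_1$ at distance $\sqrt3/4$ below some
row and $z_2$ at distance $\sqrt3/4$ above the same row. Put $w=\sum_jw_j$ and
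$B_j=\SB(z_j,a/10)$.

The function $u_0-w$ has zero increment around $\partial Q$, and $w_j-w$ is
smooth on $B_j$. They therefore lift to $\CC$-valued functions that are
$O(1/a)$-Lipschitz and, after subtraction of lattice vectors, are $O(1)$. The
sets $\partial Q$ and $B_j$ are at mutual distances at least $a/10$, so together
these lifts form an $O(1/a)$-Lipschitz function. Extend it, coordinate by
coordinate, to an $O(1/a)$-Lipschitz function $v$ on $Q$. Then $u=w+v$ equals
$u_0$ on $\partial Q$ and $w_j$ on $B_j$.

On each side of $Q$, $u_0$ is represented by a vector parallel to that side. We
can thus extend $u$ continuously across the sides by reflecting it as a vector
field, and $Z(u)$ becomes invariant under the reflection group. Apply
Lemma~\ref{L:disl} in each $B_j$, and symmetrically in its images; for large $a$
only $\SB(z_j,a/100)$ is affected. Call the resulting set $Z$.

We check that $Z$ is good near any point $y$. If $y$ is within $a/20$ of a
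singularity, this follows from Lemma~\ref{L:disl}. Otherwise $Z=Z(u)$ on
$\SB(y,3)$, where $u$ has an $\eta$-Lipschitz lift with $\eta=O(1/a)$. The map
$y'\mapsto y'-u(y')$ is injective there, so distances in $Z$ are at least
$1/(1+\eta)$. If $\lambda\in\Lambda$ is nearest to $y-u(y)$, the contraction
$y'\mapsto\lambda+u(y')$ has a fixed point, which belongs to $Z$, within
$1/(\sqrt3(1-\eta))<R$ of $y$. Thus $Z\cap Q$ is a tile with the required labels.

It remains to count the points in case (iii), which we may do before applying
Lemma~\ref{L:disl}. Here $u$ can be taken real modulo $1$, so $Z(u)$ lies on the
rows. Along a row, a lift of $\re y-u(y)$ increases strictly from $0$ to
$a+\sigma$, where $\sigma$ is the sum of the $\omega_j$ over the $z_j$ below that
row; this is seen by going around the part of $Q$ below the row. The row
therefore has $\sigma$ more points than in the perfect tile. By the choice of
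$z_1$ and $z_2$, we have $\sigma=1$ for one row and $\sigma=0$ for all others.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:square}]
Take a large integer $a_0$, let $b_0=\lfloor a_0/\sqrt3\rfloor$, and join
$(a_0,b_0)$ to $(2a_0,2b_0)$ by a path with steps $(1,0)$ and $(0,1)$ along which
$|a-\sqrt3\,b|\leq10$. Fix tiles of the three kinds for each point of the path.

At level $m=1,2,\ldots$, divide $[0,1]^2$ into $4^m$ equal square cells. Each
cell carries a tile, rescaled along the axes to fit it; initially this is the
perfect $(a_0,b_0)$-tile. Follow the path in this way.
\begin{itemize}
\item For a step $(a,b)\to(a+1,b)$, treat the columns of cells one after another.
In each column, raise the labels of the horizontal edges from $a$ to $a+1$, one
at a time, from top to bottom.
\item For a step $(a,b)\to(a,b+1)$, treat the rows of cells one after another.
In each row, raise the labels of the vertical edges from $b$ to $b+1$, one at a
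time, from right to left.
\end{itemize}
After each change of a label, give the one or two adjacent cells tiles with the
new labels. These are perfect or of kind (i) or (ii), and at most one cell is
imperfect at any time. Let $\Yb_1,\Yb_2,\ldots$ be the successive unions of the
tiles. A perfect $(2a_0,2b_0)$-tile consists of four perfect $(a_0,b_0)$-tiles,
so the last design of level $m$ is the first design of level $m+1$.

Give each perfect cell the switch that turns its tile into the one of kind
(iii). For a perfect $(2a_0,2b_0)$-tile use instead the four switches of its
quarters, so that the switches do not change between levels.

Apply any set of switches, and measure lengths in units of $2^{-m}/a$, where $a$
is the current parameter. Each tile is distorted by a factor $1+O(1/a_0)$, and
adjacent tiles agree on their common side. So, up to this factor, the fill
distance is at most $R+\epsilon$, and two points in a common cell are at distance
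at least $1-\epsilon$. The latter bound also holds for interior points of
different cells, by the second property of tiles. It holds in the remaining case
because a design point on an edge is at least one subdivision step away from any
closed cell not containing it. The mesh-ratio is therefore at most
\begin{equation}\label{eq:final}
\bigl(1+O(1/a_0)\bigr)\,\frac{\rho^*+2\epsilon}{1-\epsilon}\,.
\end{equation}

Put $\nu_t=2ab\,4^m$ when all cells carry the perfect $(a,b)$-tile, and
interpolate linearly over the $2^m(2^m+1)$ changes that make up a step of the
path. The increments of $\nu_t$ lie in $[1,4a_0]$, and $\#\Yb_t=\nu_t+O(2^m)$.
Only finitely many tiles are used, so the other hypotheses of
Lemma~\ref{L:switch} hold too. The bound \eqref{eq:final} can be made
arbitrarily close to $\rho^*$, and Theorem~\ref{th:lower} gives the reverse
inequality.
\end{pf}

\subsection{Almost nested designs in the cube}\label{sec:cube}

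In this section the norm is strictly convex. A set is \emph{$r$-separated} if
its mutual distances are strictly greater than $r$. It is an \emph{$r$-net} of a
domain if, in addition, its fill distance is at most $r$. Thus $r$-nets are the
maximal $r$-separated subsets. A finite $r$-net has mesh-ratio below $2$, and we
shall make this uniform by using only finitely many local patterns. First we
need a switch.

\begin{lemma}\label{L:gadget}
There are $r>0$ and finite $r$-separated sets $G,G'$ with $\#G'=\#G+1$ and
$G+\SB(0,r)=G'+\SB(0,r)$.
\end{lemma}

\begin{pf}
Lift a $1$-net of a large torus to a periodic subset of $\RR^d$. Its minimum
distance is attained, and so exceeds its fill distance. After rescaling and
translating, the fill distance is $1$ and is attained at $0$, while the minimum
distance is $1+4\delta$ with $\delta>0$. Move the points of norm less than
$1+\delta$ radially to norm $1+\delta$, one at a time. Mutual distances remain at
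least $1+2\delta$, and the final fill distance is at least $1+\delta$. For a
suitable $r\in(1,1+\delta)$, one of the moves therefore takes the fill distance
from strictly below $r$ to strictly above $r$.

Let $S$ be the set of points that stay fixed during this move. Let $H$ be the
closure of $\{y:\dist(y,S)>r\}$, which is compact and non-empty. The set
$S\cup\{x\}$ has fill distance at most $r$ exactly when $x$ belongs to the convex
set $C=\bigcap_{z\in H}\SB(z,r)$. The moving point starts in the interior of $C$
and ends outside $C$. Boundary points with a unique supporting hyperplane are
dense in $\partial C$ \cite[Sect.~2.2]{Sch}, so we can choose such a point $x$
with $\dist(x,S)>r$.

As $x\in\partial C$, some $z\in H$ has $\|z-x\|=r$. A half-space supporting
$\SB(z,r)$ at $x$ also supports $C$ at $x$. By strict convexity this half-space
determines $x-z$, so $z$ is unique. If $x'\notin C$ is close to $x$, the points
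farther than $r$ from $S\cup\{x'\}$ form a non-empty set, which by compactness
lies in a small neighborhood of $z$. Let $z'$ be one of them. Then $S\cup\{x\}$
and $S\cup\{x',z'\}$ are both $r$-nets of $\RR^d$. Their intersections with
$\SB(x,5r)$ serve as $G$ and $G'$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:cube}]
Rescale and translate so that $G+\SB(0,r)\subset(0,1)^d$ and
$\SB(0,4r)\subset(-1,1)^d$. Divide each cube $[0,N]^d$ into closed unit cells,
colored with $2^d$ colors according to the parities of their coordinates. A
family of sets has \emph{finite type} if their intersections with cells take
finitely many forms up to integer translation. In a family of finite type
consisting of $r'$-separated sets, mutual distances are bounded below by a
constant greater than $r'$.

For $r'\leq r$, we \emph{complete} an $r'$-separated set to an $r'$-net as
follows. Treat the colors in turn. In each cell of the current color, add points
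while preserving $r'$-separation, until no more can be added. Use a fixed rule
that depends only on the current points within distance $r'$ of the cell, up to
integer translation. Cells of the same color do not interact. Hence the result in
a cell depends only on the input, the colors and the cube within a bounded
distance, and completion preserves finite type.

Let $Z_N$ be the completion, with $r'=r$, of the set obtained by placing an
integer translate of $G$ in each cell of $[0,N]^d$. Replacing any of these
translates by the corresponding translates of $G'$ gives another $r$-net, by
Lemma~\ref{L:gadget}. So $Z_N$ has one switch per cell. All these nets form a
family of finite type, so their mutual distances exceed $(1+1/a_0)\,r$ for some
integer $a_0$ independent of $N$. Outside a bounded distance from the boundary,
$Z_N$ coincides with a fixed $2\ZZ^d$-periodic set, whose density we denote by
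$c\geq1$.

For $m\geq1$ and $a_0\leq a<2a_0$, consider in $[0,2^m]^d$ the sets
\[
U=\frac1a\,Z_{a2^m},\qquad U'=\frac1{a+1}\,Z_{(a+1)2^m}.
\]
Both are $(r/a)$-nets, whichever switches are applied. For
$j=0,\ldots,2^{md}$, let $K_j$ be the union of the first $j$ cells in
lexicographic order. Let $U_j$ be the completion, with $r'=r/a$, of
\[
(U'\cap K_j)\cup\{x\in U:\dist(x,K_j)>r/a\}.
\]
These sets lead from $U$ to $U'$, and $\#(U_j\sd U_{j+1})$ is bounded.

Let $F_j$ be the interface between $K_j$ and the other cells; it touches
$O(2^{m(d-1)})$ cells. Except within distance $2r/a$ of $F_j$, the set $U_j$
agrees with $U'$ in $K_j$ and with $U$ elsewhere. Give $U_j$ the corresponding
switches in the cells that do not touch $F_j$. These cells are farther than $4r$
from $F_j$, so applying such switches again gives an $(r/a)$-net. For each of the
finitely many values of $a$, all the nets so obtained form a family of finite
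type. Their mesh-ratios are therefore at most some $\rho<2$.

List the designs $2^{-m}U_j\subset[0,1]^d$, $0\leq j<2^{md}$, in lexicographic
order of $(m,a,j)$. The set $2^{-m}U'$ for one pair $(m,a)$, with its switches,
is the first design for the next pair. Finally,
\[
\#U_j=c\bigl[a^d(2^{md}-j)+(a+1)^dj\bigr]+O(2^{m(d-1)}).
\]
Lemma~\ref{L:switch} applies, with the main term as $\nu_t$.
\end{pf}

\subsection{Designs without a nesting constraint}\label{sec:static}

We return to the Euclidean square and show that the hypothesis of
Theorem~\ref{th:lower} can be satisfied there.

\begin{theorem}\label{th:static}
There are $n$-point designs in $[0,1]^2$, $n=2,3,\ldots$, with
$\MR(\Xb_n)\leq\sqrt{8/5}+o(1)$.
\end{theorem}

\begin{pf}
Let $n$ be large, $\beta=\sqrt{15}/4$, $I=\lfloor\sqrt{n/\beta}\rfloor$ and
$J=\lfloor(I-3)/2\rfloor$. For a three-element set $E\subset\{0,\ldots,J-1\}$,
let $\theta_0<\cdots<\theta_I$ be the first $I+1$ elements of
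$\{0,\frac12,1,\ldots\}\cup(E+\frac14)$. Note that $0\leq j/2-\theta_j\leq3/2$.
For a large integer $H$, take the points $(j\beta,y)$ with $0\leq j\leq I$,
$0\leq y\leq H$ and
\[
y-\theta_j-(j/2-\theta_j)\,y/H\in\ZZ .
\]
Column $j$ has $H+1-\lceil j/2\rceil+\lfloor\theta_j\rfloor$ points. The total is
$(I+1)H+C_I+\sum_{k\in E}k$, where $C_I=O(I)$ depends only on $I$. The last sum
takes $3J-8\geq I+1$ consecutive values. We can thus choose $E$ and $H$ so that
the total is $n$, and then $H\sim I\beta$.

The following statements hold up to errors $o(1)$. Points in a column have
spacing $1$, and adjacent columns are offset by some $t\in[1/4,1/2]$. Mutual
distances are at least $1$, since $\beta^2+1/16=1$. The strip between adjacent
columns consists of two end pieces and of triangles with squared circumradius
\[
\frac14+\Bigl(\frac{\beta^2-t(1-t)}{2\beta}\Bigr)^2\leq\frac25 .
\]
In an end piece, one of the two design points is within $1/4$ of the boundary and
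the other is within $1/2$. Since $\sqrt{2/5-1/16}+\sqrt{2/5-1/4}=\beta$, some
point of the boundary side is within $\sqrt{2/5}$ of both. Joining it to the
midpoint of the two design points cuts the piece into two polygons, each
contained in the disc of radius $\sqrt{2/5}$ about one of them.

The mesh-ratio in $[0,I\beta]\times[0,H]$ is thus at most $\sqrt{8/5}+o(1)$.
Rescaling this rectangle to the unit square changes it by a factor $1+o(1)$.
\end{pf}

\end{document}
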